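# The Smoothed Complexity of Weighted Model Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model counting is tractable on primal graphs of bounded treewidth. Weighted model integration (WMI), its counterpart over real variables, is hard even to approximate on paths. We ask how much of this gap remains when the constant terms of atoms and weights receive independent noise of magnitude $\sigma$. For CNF theories with linear atoms, variables in $[0,1]$ and nonnegative polynomial weights, we give a deterministic search algorithm that computes the perturbed WMI to relative error $\varepsilon$. On inputs of length $N$ and treewidth $w$, it runs in time
$$(N/\sigma\delta)^{O(w)}\exp\big(O(w\sqrt{\log N\,\log(1/\varepsilon)})\big).$$
It never returns a wrong answer, and it declines to answer with probability at most $\delta$ over the noise. No recursively enumerable graph class of unbounded treewidth admits a polynomial-time guarantee of this kind, unless W[1] has randomized fixed-parameter algorithms. Exact integration behaves differently. By a worst-case to average-case reduction, it remains #P-hard on unweighted tree-shaped theories under inverse-polynomial noise.

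## 1 INTRODUCTION

Discrete probabilistic inference owes much of its efficiency to independence. A search algorithm instantiates a few variables, splits the remaining problem into independent parts, and caches their values. For weighted model counting (WMC), this takes polynomial time whenever the primal graph has bounded treewidth (Dechter and Mateescu, 2007; Bacchus et al., 2009).

Weighted model integration (WMI) adds real variables and linear constraints to WMC (Belle et al., 2015a). Zeng and Van den Broeck (2019) set out to exploit independence in this setting too. They instantiate each real variable at finitely many points and recover its density by interpolation, which takes quasi-polynomial time on balanced trees. Later results suggested that little more is possible. WMI is #P-hard on paths, and on graphs of treewidth two and logarithmic diameter (Zeng et al., 2019, 2020b).

These hardness proofs encode subset sum in the low-order digits of thresholds. Thresholds that are measured or learned do not have such precision. We therefore study WMI in the smoothed model of Spielman and Teng (2004): an adversary chooses the problem, and its constant terms are then slightly perturbed. The clauses remain hard constraints, and the solution space may still have exponentially many components and exponentially small volume.

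We show that, in this model, treewidth governs approximate WMI. A perturbed problem reduces to a few discrete searches along a tree decomposition of its primal graph. The result has certified relative error, with no assumption on diameter or convexity. Although the integrand is discontinuous, the running time grows more slowly than any power of $1/\varepsilon$ (Theorem 4.4). Under a standard assumption, bounded treewidth is also necessary (Theorem 5.1).

We then show that the same noise does not make exact WMI tractable, even on trees (Theorem 5.2). Here the reduction cannot write precise numbers into the theory, because the noise erases them. It uses the solver itself to assemble those numbers out of the noise.

## 2 BACKGROUND

We consider SMT($\mathcal{LRA}$) theories $\theta$ in CNF, over Boolean variables and real variables $\boldsymbol x\in[0,1]^n$. Other bounded ranges can be rescaled. The arithmetic atoms of $\theta$ are $\boldsymbol a_i\cdot\boldsymbol x\le b_i$ for $i=1,\dots,m$. They have rational coefficients, normalized so that $\|\boldsymbol a_i\|_\infty=1$. We call $b_i$ a *threshold*. An atom may occur many times and with both polarities. The *primal graph* joins two variables if they share a clause.

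Each arithmetic literal has a weight, which is a nonzero rational polynomial in the variables of its atom and is nonnegative on the cube. Boolean literals have positive rational weights. The default weight is $1$, and model integration (MI) is the case where all weights are $1$. Let $N\ge2$ be the input length, with degrees written in unary.

**Definition 2.1. (WMI with Slack)** Let $s$ range over the truth assignments to atoms and Boolean variables that satisfy $\theta$ propositionally. Let $P_s$ be the product of the weights of the literals true in $s$. For $r\ge0$, let $Q_s(\boldsymbol b,r)$ be the set of $\boldsymbol x\in[0,1]^n$ such that $\boldsymbol a_i\cdot\boldsymbol x\le b_i+r$ for every atom true in $s$, and $\boldsymbol a_i\cdot\boldsymbol x\ge b_i-r$ for every atom false in $s$. Put
$$Z_r(\boldsymbol b)=\sum_s\int_{Q_s(\boldsymbol b,r)}P_s(\boldsymbol x)\,d\boldsymbol x .$$
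The WMI is $Z(\boldsymbol b)=Z_0(\boldsymbol b)$. We omit $\boldsymbol b$ when it is clear.

**Example 2.2.** Take positive integers $e_1,\dots,e_q$ and $T\le\sum_je_j$, and let $\rho=1/(2\sum_je_j)$. Require $|x_0-\frac14|\le\eta$, $|x_q-\frac14-\rho T|\le\eta$, and
$$(|x_j-x_{j-1}|\le\eta)\ \lor\ (|x_j-x_{j-1}-\rho e_j|\le\eta)\qquad(j=1,\dots,q).$$
The primal graph is a path. For $0<\eta<\rho/(q+2)$, the volume is positive exactly when some subset of the $e_j$ sums to $T$. So any relative approximation is NP-hard. This is essentially the construction of Zeng et al. (2019).

**Definition 2.3. (Perturbation)** A *$\sigma$-perturbation* adds noise $\xi_i$ to each threshold and replaces each nonconstant weight $p$ by $p+\xi_p\|p\|$. Here $\|p\|$ is the sum of the absolute values of the original coefficients. All noise variables are independent and uniform on $[0,\sigma]$. An algorithm receives the original input and may read the binary digits of the noise.

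From now on, $\boldsymbol b$, $P_s$ and $Z$ refer to the perturbed problem. For a fragile theory such as Example 2.2, this value can be far from the unperturbed one. We take $\sigma,\delta,\varepsilon\le\frac12$ to be powers of two.

**Definition 2.4. (Smoothed Approximation Scheme)** A *smoothed approximation scheme* runs in time polynomial in $N,1/\sigma,1/\delta,1/\varepsilon$. It returns either FAIL or a number $\hat Z$ with $|\hat Z-Z|\le\varepsilon Z$. For every original input, FAIL has probability at most $\delta$ over the noise.

Relative error is what inference requires, because a probability is a ratio of two WMI values, and both are typically exponentially small.

## 3 STRUCTURE IN PERTURBED WMI PROBLEMS

This section identifies three properties that noise creates. All proofs are in Appendix A. Throughout, let
$$\alpha=\sigma\delta/(16N),\qquad \gamma=(\sigma\delta/N)^{C_0},$$
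where $C_0$ is a sufficiently large absolute constant.

Call the weights *regular* if every $\xi_p\ge\alpha$. With probability at least $1-\delta/4$, every $\xi_p\ge2\alpha$, and then the leading digits certify regularity. Regular weights satisfy $p\ge\alpha\|p\|$ on the cube. This is our only use of the noise on weights, so weights that already satisfy this bound need no noise.

We record two consequences. First,
$$P_s\ge P_{\min}:=\alpha^N2^{-O(N)}\ \text{ on the cube},\qquad \sum_s\ \sup_{\boldsymbol x\in\mathbb C^n,\ \|\boldsymbol x\|_\infty\le2}|P_s(\boldsymbol x)|\le2^{O(N)}.\tag{1}$$
Second, let $\boldsymbol x$ lie in the cube and let $\boldsymbol x'\in\mathbb C^n$ satisfy $\|\boldsymbol x'-\boldsymbol x\|_\infty\le\gamma$. Each weight changes by at most $2N\gamma\|p\|$ between these points, so
$$\Big|\frac{p(\boldsymbol x')}{p(\boldsymbol x)}-1\Big|\le\frac1{10N},\qquad \Big|\frac{P_s(\boldsymbol x')}{P_s(\boldsymbol x)}-1\Big|\le\frac18.\tag{2}$$

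### 3.1 STABILITY

In Example 2.2, an exponentially small slack can turn a zero volume into a positive one. After perturbation this is unlikely.

**Proposition 3.1.** *Fix regular weights. With probability at least $1-\delta/4$ over the thresholds, $Z_\gamma\le2Z$.*

As a function of one threshold, $Z$ is the sum of an increasing and a decreasing function. Over the relevant range of values, each can double only polynomially many times. A random threshold rarely falls where a doubling happens quickly.

### 3.2 FEW UNDECIDED ATOMS

Let $w\ge1$ bound the treewidth. Fix a tree decomposition with at most $N$ bags, each of size at most $\kappa=O(w)$. One can be found in time $2^{O(w)}N^{O(1)}$ (Robertson and Seymour, 1995). An atom *belongs* to every bag that contains all its variables. It is *undecided* at $\boldsymbol x$ if $|\boldsymbol a_i\cdot\boldsymbol x-b_i|\le\gamma$.

**Proposition 3.2.** *With probability at least $1-\delta/4$, at every point of the cube, each bag has at most $2\kappa+2$ undecided atoms.*

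A search can therefore afford to branch on undecided atoms. This keeps the truth value of each atom consistent across the clauses that contain it.

### 3.3 SMOOTHNESS IN THE THRESHOLDS

**Example 3.3.** Near $b=0$, the volume of $x_1+\dots+x_j\le b$ in $[0,1]^j$ is $\max(b,0)^j/j!$. It is singular where $j+1$ hyperplanes with dependent normals meet. Yet it has $j-1$ continuous derivatives there.

Long dependencies are numerous, but they cause only mild singularities. Short dependencies are few enough for the noise to avoid all of them. To make this precise, list the $m$ atom hyperplanes and the $2n$ facets of the cube together as $\boldsymbol a_i\cdot\boldsymbol x=b_i$. For an integer $k\ge1$, put
$$\beta=\gamma(8N)^{-k}.$$

**Definition 3.4. (Generic Thresholds)** A set $S$ of these hyperplanes is *active* if some $\boldsymbol x\in[-1,2]^n$ has $|\boldsymbol a_i\cdot\boldsymbol x-b_i|\le\beta$ for all $i\in S$. It is *transversal* if $\|\sum_{i\in S}\lambda_i\boldsymbol a_i\|_2\ge\beta\|\boldsymbol\lambda\|_2$ for all $\boldsymbol\lambda\in\mathbb R^S$. The thresholds are *$k$-generic* if every active set of size at most $k$ is transversal.

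**Proposition 3.5.** *There is a test, running in time $\beta^{-O(1)}$, that accepts only $k$-generic thresholds and accepts with probability at least $1-\delta/4$.*

**Proposition 3.6.** *Suppose that the weights are regular and the thresholds are $k$-generic. For every $\boldsymbol u\in\mathbb R^m$ with $\|\boldsymbol u\|_\infty\le\beta^{10}$,*
$$\Big|\sum_{j=0}^k(-1)^j\binom kjZ(\boldsymbol b+j\boldsymbol u)\Big|\le\big(\beta^{-10}\|\boldsymbol u\|_\infty\big)^k\,Z_{\gamma/4}(\boldsymbol b).$$

The bound scales with $Z_{\gamma/4}$, so Proposition 3.1 turns it into a relative bound.

## 4 SEARCH-BASED SMOOTHED WMI

### 4.1 VARIABLE INSTANTIATION

Our searches instantiate every real variable from one finite set $X\subset[0,1]$, with $|X|\ge2$. They compute sums of the form
$$\sum_{\boldsymbol x\in X^n}\ \sum_s\ \prod_{j=1}^n\psi(x_j)\ \prod_{\ell\text{ true in }s}\phi_\ell(\boldsymbol x).\tag{3}$$
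The factors are nonnegative rationals, and $\phi_\ell$ depends only on the variables of literal $\ell$. The sum is *local* if $\phi_\ell(\boldsymbol x)=0$ whenever $\boldsymbol x$ violates the arithmetic literal $\ell$ by more than $\gamma$.

**Proposition 4.1.** *A search with $|X|^{O(w)}N^{O(1)}$ arithmetic operations either evaluates a given local sum or aborts. It does not abort when the conclusion of Proposition 3.2 holds.*

A coarse grid determines the order of magnitude of $Z$.

**Proposition 4.2.** *For regular weights, one can construct a local sum with $|X|=O(N/\gamma)$ whose value $U$ satisfies $Z_{\gamma/4}\le U\le2Z_\gamma$. If $U>0$, then $U\ge\gamma^{O(N)}$.*

### 4.2 REACHING HIGH PRECISION VIA EXTRAPOLATION

Refining the grid would cost a power of $1/\varepsilon$. We instead blur the thresholds on purpose. For a standard Gaussian vector $\boldsymbol G\in\mathbb R^m$, let
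$$Z^{(h)}=\mathbb E\,Z(\boldsymbol b+h\boldsymbol G).$$
This replaces each step function by an analytic one, so roughly $1/h$ interpolation points per variable give very high accuracy. We then remove the blur by extrapolating to $h=0$:
$$\hat Z\approx\sum_{j=1}^k(-1)^{j+1}\binom kjZ^{(jh)}.\tag{4}$$
By Proposition 3.6, the error is of order $h^k$.

**Proposition 4.3.** *Suppose that the weights are regular, the thresholds are $k$-generic, and $U>0$. One can choose $h$, and local sums approximating $Z^{(h)},\dots,Z^{(kh)}$, so that (4) gives a number $\hat Z$ with $|\hat Z-Z|\le\varepsilon U/10$. These sums have*
$$|X|\le\big(\beta^{-1}\log(2/\varepsilon)\big)^{O(1)}\varepsilon^{-1/k},$$
*and each factor value is computable in time polynomial in this bound.*

**Algorithm 1: Smoothed Search-Based WMI**

1. Set $k=\lceil\sqrt{\log(1/\varepsilon)/\log N}\,\rceil$ and compute the tree decomposition.
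2. Return FAIL unless regularity and $k$-genericity are both certified.
3. Compute $U$ by Proposition 4.2. If $U=0$, return $0$.
4. Compute $\hat Z$ by Proposition 4.3.
5. Return $\hat Z$ if $\hat Z\ge U/5$, and FAIL otherwise.

If a search aborts, the algorithm returns FAIL.

### 4.3 COMPLEXITY ANALYSIS

**Theorem 4.4. (Smoothed Tractability)** *Consider a $\sigma$-perturbation of a WMI problem as in Section 2, with primal treewidth at most $w$. Algorithm 1 runs in time*
$$(N/\sigma\delta)^{O(w)}\exp\big(O(w\sqrt{\log N\,\log(1/\varepsilon)})\big).$$
*It returns FAIL with probability at most $\delta$. Every number it returns is within $\varepsilon Z$ of $Z$.*

For fixed $w$ and any fixed $c>0$, the time is at most $\mathrm{poly}(N/\sigma\delta)\cdot\varepsilon^{-c}$. The coarse search alone is enough for exact sampling.

**Corollary 4.5.** *In the same setting, with probability at least $1-\delta$, time $(N/\sigma\delta)^{O(w)}$ suffices either to certify $Z=0$ or to construct an exact rejection sampler for the normalized WMI distribution. The sampler uses uniform random reals and accepts with probability at least $1/4$.*

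## 5 LIMITS OF SMOOTHING

### 5.1 UNBOUNDED TREEWIDTH

Small noise does not affect the satisfiability of a discrete problem encoded with wide intervals. The discrete lower bounds therefore carry over.

**Theorem 5.1. (Characterization)** *Assume that some problem in W[1] has no randomized fixed-parameter algorithm. Let $\mathcal G$ be a recursively enumerable class of graphs. WMI with primal graphs in $\mathcal G$ has a smoothed approximation scheme if and only if $\mathcal G$ has bounded treewidth.*

### 5.2 EXACT INTEGRATION ON TREES

The dependence on $\varepsilon$ in Theorem 4.4 cannot be made polylogarithmic unless #P is easy.

**Theorem 5.2. (Smoothed #P-Hardness)** *Consider MI problems over real variables, with tree primal graphs and all $\boldsymbol a_i\in\{-1,0,1\}^n$. Suppose that an algorithm runs in time $\mathrm{poly}(N,1/\sigma,1/\delta,B)$ and, for every such problem, computes the $\sigma$-perturbed value within $2^{-B}$ with probability at least $1-\delta$. Then every #P function is computable in randomized polynomial time.*

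This covers exact solvers run on noise truncated to finitely many digits, if their time is polynomial in the number of digits. Indeed, these volumes are $1$-Lipschitz in each threshold, so $B+\lceil\log_2m\rceil$ digits determine the value within $2^{-B}$.

The proof builds a theory whose solution space is a union of exponentially many regions, one for each route through a layered graph. Each route has a cost, which is a sum of noise variables. Finite differences of the volume count the routes below a given cost. They also let us forbid nodes of the graph *after* seeing the noise. With this ability, we find sub-routes whose random costs match prescribed numbers to exponential precision. A final count then solves a worst-case instance of counting subset sums.

## 6 RELATED WORK

The closest algorithms are the search procedure of Zeng and Van den Broeck (2019) and the message-passing procedure of Zeng et al. (2020a). Both are exact and need no noise, but their guarantees require shallow trees. Zeng et al. (2020b) approximate other problems by relaxing their structure. Hashing gives approximation guarantees with a satisfiability oracle (Belle et al., 2015b; Chistikov et al., 2015). Randomized polynomial-time approximation is known for convex bodies (Dyer et al., 1991) and for DNF theories with suitable weights (Abboud et al., 2020).

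Slack in real constraints underlies $\delta$-complete decision procedures (Gao et al., 2012). Bienstock and Muñoz (2018) combine slack, discretization and treewidth for polynomial optimization. Beier and Vöcking (2006) showed how noise turns pseudopolynomial algorithms into smoothed polynomial ones, and Proposition 3.1 is a counting analogue of that idea. Equation (4) is Richardson extrapolation. Proposition 3.6 builds on the classical relation between derivatives of a volume and integrals over faces (Lasserre, 1983).

Worst-case #P-hardness of volume is due to Dyer and Frieze (1988). Soltanalian (2026) proves smoothed hardness of neural network verification through a gap that survives noise. On trees, Theorem 4.4 rules out such an approach. Our reduction combines polynomial random self-reducibility (Lipton, 1991) with the density of random subset sums (Lueker, 1998).

## 7 Conclusions

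Once constant terms are slightly perturbed, approximate WMI has the same structural boundary as discrete inference, namely bounded treewidth. Search gives certified relative error on all such graphs, at a cost subpolynomial in $1/\varepsilon$. Exact integration remains #P-hard on trees under the same noise model. We have not optimized the exponents or evaluated the algorithm empirically. Whether the square root in Theorem 4.4 is optimal remains open.

## A PROOFS

### A.1 PROOF OF PROPOSITION 3.1

Let $\mu=\frac14(\gamma/n)^nP_{\min}$. If $Z_\gamma>0$, some $Q_s(\boldsymbol b,\gamma)$ is nonempty. Then $Q_s(\boldsymbol b,2\gamma)$ contains a cube of side $\gamma/n$, so $Z_{2\gamma}\ge4\mu$.

Let $Y_i$ be the value with slack $2\gamma$ on atoms $1,\dots,i$ and no slack on the others. Thus $Y_0=Z$ and $Y_m=Z_{2\gamma}$. Fix all thresholds except $b_i$, and split the sum over $s$ by the truth value of atom $i$. This gives
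$$Y_{i-1}=F_1(b_i)+F_0(b_i),\qquad Y_i=F_1(b_i+2\gamma)+F_0(b_i-2\gamma),$$
where $F_1$ is nondecreasing and $F_0$ is nonincreasing. Hence
$$0\le\log\frac{Y_i+2\mu}{Y_{i-1}+2\mu}\le\log\frac{F_1(b_i+2\gamma)+\mu}{F_1(b_i)+\mu}+\log\frac{F_0(b_i-2\gamma)+\mu}{F_0(b_i)+\mu}.$$

By (1), the monotone functions $\log(F_1+\mu)$ and $\log(F_0+\mu)$ each vary by at most $\Lambda=O(N\log(1/\gamma))$. Each term on the right therefore has integral at most $2\gamma\Lambda$ over $b_i\in\mathbb R$. The density of $b_i$ is at most $1/\sigma$, so summing over $i$ gives
$$\mathbb E\log\frac{Z_{2\gamma}+2\mu}{Z+2\mu}\le\frac{4m\gamma\Lambda}{\sigma}\le\frac\delta4\log\frac32 .$$

By Markov's inequality, $Z_{2\gamma}\le\frac32Z+\mu$ with probability at least $1-\delta/4$. If $Z_\gamma=0$, there is nothing to prove. Otherwise $\mu\le Z_{2\gamma}/4$, so $Z_\gamma\le Z_{2\gamma}\le2Z$. ∎

### A.2 PROOF OF PROPOSITION 3.2

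Cover the cube of one bag by a $\gamma$-net in the maximum norm, with at most $(2/\gamma)^\kappa$ points. An atom that is undecided at some point satisfies $|\boldsymbol a_i\cdot\boldsymbol x-b_i|\le2N\gamma$ at the nearest net point. For a fixed net point, these events are independent across atoms, and each has probability at most $4N\gamma/\sigma$. So $2\kappa+2$ of them occur with probability at most
$$(4N^2\gamma/\sigma)^{2\kappa+2}\le(\gamma/4)^{\kappa+1}.$$
A union bound over net points and bags gives at most $N\gamma\le\delta/4$. ∎

### A.3 PROOF OF PROPOSITION 3.5

There are at most $(4N)^k$ sets $S$ of size at most $k$. Transversality is a semidefiniteness test on a rational matrix. For each non-transversal $S$, round the thresholds to within $\beta$. Use linear programming to decide whether some $\boldsymbol x\in[-1,2]^n$ satisfies all rounded equations of $S$ to within $2\beta$. Accept if all these programs are infeasible. An active set makes its program feasible, so acceptance implies genericity.

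Now fix a non-transversal $S$ and a unit vector $\boldsymbol\lambda$ with $\|\sum\lambda_i\boldsymbol a_i\|_2<\beta$. Neither depends on the noise. If $S$ contains two opposite facets, its program is infeasible. Otherwise its facet normals are orthonormal.

In that case some atom in $S$ has $|\lambda_i|\ge1/(4N^2)$. If none did, the facets would contribute a vector of length at least $3/4$ to $\sum\lambda_i\boldsymbol a_i$, and the atoms one of length at most $1/4$.

Feasibility of the program implies
$$\Big|\sum_{i\in S}\lambda_ib_i\Big|\le3\beta\sqrt{3N}+2\beta\sqrt n\le8N\beta.$$
Over the noise of that one atom, this has probability at most $64N^3\beta/\sigma$. The union bound gives $64N^3\gamma/\sigma\le\delta/4$. ∎

### A.4 PROOF OF PROPOSITION 3.6

It suffices to prove the bound for each $s$ separately. Write $P=P_s$ and $Q_s(\boldsymbol b,0)=\{\boldsymbol x:C\boldsymbol x\le\boldsymbol c\}$. The rows $C_i=\pm\boldsymbol a_i$ include the facets of the cube. Shifting $\boldsymbol b$ shifts $\boldsymbol c$ by a vector of the same maximum norm. We use throughout that $k$, $3N+1$ and $8$ are all at most $1/\beta$.

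Let $g=P\cdot\mathbf 1[C\boldsymbol x\le\boldsymbol c+\beta\mathbf 1]$, which is nonnegative by (2). On its support, the map $\boldsymbol x\mapsto(\boldsymbol x+\beta\mathbf 1)/(1+2\beta)$ moves each coordinate by at most $\beta$. The image lies in $Q_s(\boldsymbol b,(n+1)\beta)\subseteq Q_s(\boldsymbol b,\gamma/4)$. By (2) and $(1+2\beta)^n\le\frac32$,
$$\int g\le2\int_{Q_s(\boldsymbol b,\gamma/4)}P.\tag{5}$$

**Face integrals.** Take $0<\tau\le\beta/4$ and a smooth nondecreasing function $H$ that equals $0$ below $-\tau$ and $1$ above $\tau$. For a polynomial $f$ and a set $S$ of rows, define
$$I_S(f;\boldsymbol c')=\int f(\boldsymbol x)\prod_{i\in S}H'(c'_i-C_i\boldsymbol x)\prod_{i\notin S}H(c'_i-C_i\boldsymbol x)\,d\boldsymbol x .$$
We consider only $\|\boldsymbol c'-\boldsymbol c\|_\infty<\beta/4$. The integrand is then supported in $\{C\boldsymbol x\le\boldsymbol c+\frac\beta2\mathbf 1\}$. If $S$ is not active, $I_S$ vanishes on this whole neighborhood of $\boldsymbol c$. If $S$ is active and $|S|\le k$, genericity gives a right inverse $V$ of the submatrix $C_S$ with $\|V\|_2\le1/\beta$.

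**Their size.** Take such an $S$ and let $\boldsymbol y\in[0,\beta^4]^S$. Then $\|CV\boldsymbol y\|_\infty\le\sqrt{nk}\,\beta^3\le\beta/2$. By (2), $P(\boldsymbol x)\le2g(\boldsymbol x+V\boldsymbol y)$ on the support of the integrand. Average over $\boldsymbol y$, bound each factor $H$ by $1$, and substitute $\boldsymbol x'=\boldsymbol x+V\boldsymbol y$. Since $\int H'=1$,
$$I_S(P;\boldsymbol c')\le2\beta^{-4|S|}\int g(\boldsymbol x')\int\prod_{i\in S}H'(c'_i-C_i\boldsymbol x'+y_i)\,d\boldsymbol y\,d\boldsymbol x'\le2\beta^{-4k}\int g.\tag{6}$$

**Their derivatives.** Let $\boldsymbol u$ be a direction for $\boldsymbol c'$ with $\|\boldsymbol u\|_\infty\le1$. Put $\boldsymbol v=V\boldsymbol u_S$, with $\boldsymbol v=0$ if $S$ is empty. Translating $\boldsymbol x$ by $t\boldsymbol v$ gives
$$I_S(f;\boldsymbol c'+t\boldsymbol u)=I_S\big(f(\cdot+t\boldsymbol v);\ \boldsymbol c'+t(\boldsymbol u-C\boldsymbol v)\big).$$
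The vector $\boldsymbol u-C\boldsymbol v$ vanishes on $S$. Differentiating in $t$ therefore produces no second derivative of $H$:
$$\partial_{\boldsymbol u}I_S(f)=I_S(\partial_{\boldsymbol v}f)+\sum_{i\notin S}(u_i-C_i\boldsymbol v)\,I_{S\cup\{i\}}(f).\tag{7}$$
Here $\|\boldsymbol v\|_2\le\beta^{-2}$ and $|u_i-C_i\boldsymbol v|\le\beta^{-3}$.

Apply (7) $k$ times, starting from $I_\emptyset(P)$ and dropping inactive sets. We obtain at most $(3N+1)^k$ terms. Each has the form $I_S(\partial_{\boldsymbol v_1}\cdots\partial_{\boldsymbol v_j}P)$ with $|S|=k-j$, times a coefficient of size at most $\beta^{-3(k-j)}$.

Apply Cauchy's estimate to $P(\boldsymbol x+\sum_lt_l\boldsymbol v_l)$ on the polydisc $|t_l|\le\beta^4$. The displacement is at most $\beta$. So (2) gives
$$|\partial_{\boldsymbol v_1}\cdots\partial_{\boldsymbol v_j}P|\le2\beta^{-4j}P$$
on the support of the integrand. Together with (5) and (6), this yields
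$$|\partial^k_{\boldsymbol u}I_\emptyset(P;\boldsymbol c')|\le8(3N+1)^k\beta^{-8k}\int_{Q_s(\boldsymbol b,\gamma/4)}P\ \le\ \beta^{-10k}\int_{Q_s(\boldsymbol b,\gamma/4)}P .$$

Finally, let $\|\boldsymbol u\|_\infty\le\beta^{10}$. The segment from $\boldsymbol c$ to $\boldsymbol c+k\boldsymbol u$ lies in our neighborhood. A $k$-th difference is bounded by the largest $k$-th derivative along that segment, and this derivative scales by $\|\boldsymbol u\|_\infty^k$. The bound does not depend on $\tau$. Letting $\tau\to0$ proves the claim by dominated convergence. ∎

### A.5 PROOF OF PROPOSITION 4.1

Add the truth value of each atom, as a Boolean variable, to all bags to which the atom belongs. These bags form a nonempty subtree. The variables of a clause form a clique, so some bag contains them together with all atoms of the clause. We thus have a tree decomposition of the discrete problem (3).

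In each bag, list only the assignments under which no literal factor of that bag is zero. This does not change the sum. By locality, only undecided atoms can retain both truth values. Abort if more than $2\kappa+2$ atoms do so for some instantiation of a bag. Otherwise each table has at most $|X|^\kappa2^{2\kappa+2}$ rows, and search with caching on these tables evaluates (3). ∎

### A.6 PROOF OF PROPOSITION 4.2

Partition $[0,1]$ into $\lceil8N/\gamma\rceil$ equal intervals. Let $X$ consist of their midpoints, and let $\psi$ be their common length. Round the thresholds to within $\gamma/8$. Admit a literal on a grid cell if its rounded version holds at the center with slack $\gamma/2$.

Within a cell, $\boldsymbol a_i\cdot\boldsymbol x$ differs from its central value by at most $\gamma/16$. So a literal that holds with slack $\gamma/4$ somewhere in the cell is admitted. An admitted literal holds with slack $\gamma$ throughout the cell.

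For an admitted literal, let $\phi_\ell$ be a dyadic upper bound for its weight on the cell, at most $1+1/(2N)$ times the minimum there. By (2), such a bound can be computed from the central value. Set $\phi_\ell=0$ for the other arithmetic literals. Boolean literals keep their weights.

The sum is local. Comparing integrands gives $Z_{\gamma/4}\le U\le e^{1/2}Z_\gamma$. By (1), every nonzero term is at least $\gamma^{O(N)}$. ∎

### A.7 PROOF OF PROPOSITION 4.3

Choose an integer $B\ge N$ with $2^{k-B}\le\varepsilon U/30$. By Proposition 4.2, $B=O(k+N\log(1/\gamma)+\log(1/\varepsilon))$ suffices. Let $R=C_1B$ for a large constant $C_1$. Choose a rational $h$ between $\frac12$ and $1$ times $\beta^{10}(\varepsilon/30)^{1/k}/R$. In particular, $khR\le\gamma/2$.

**Extrapolation error.** The value $Z$ minus the right side of (4) equals
$$\mathbb E\sum_{j=0}^k(-1)^j\binom kjZ(\boldsymbol b+jh\boldsymbol G).$$
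When $\|\boldsymbol G\|_\infty\le R$, Proposition 3.6 bounds the sum by $\varepsilon Z_{\gamma/4}/30\le\varepsilon U/30$. By (1), the remaining event contributes at most $2^k2^{O(N)}e^{-R^2/2}\le\varepsilon U/30$. It therefore suffices to compute each $Z^{(jh)}$ within $2^{-B}$.

**Quadrature.** Let $\Phi$ be the standard normal distribution function. Then
$$Z^{(jh)}=\int_{[0,1]^n}\sum_sP_s(\boldsymbol x)\prod_{i=1}^m\Phi\Big(\pm\frac{b_i-\boldsymbol a_i\cdot\boldsymbol x}{jh}\Big)\,d\boldsymbol x,$$
with sign $+$ for the atoms true in $s$.

We use the following bound (Trefethen, 2013, Theorem 19.3). If a function is analytic and bounded by $F$ in the Bernstein ellipse of parameter $\varrho>1$ around the interval, then the $M$-point Gauss rule, for $M\ge2$, has error $O(F\varrho^{-2(M-1)}/(\varrho^2-1))$.

Take $\varrho=1+h$. Let one coordinate range over this ellipse while the others stay in $[0,1]$. Every argument of $\Phi$ then has imaginary part at most $1$ in absolute value, so $|\Phi|\le2$. By (1), we may take $F=2^{O(N)}$.

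Gauss weights are positive and sum to $1$. Hence the product rule in $n$ variables errs by at most $n$ times the one-variable bound. So $M=O((B+\log(1/h))/h)$ nodes give error at most $2^{-B-2}$, and $M$ satisfies the stated bound on $|X|$.

**Locality and rounding.** Set a literal factor to zero if the literal is violated by more than $3\gamma/4$, judged with thresholds rounded to within $\gamma/8$. The resulting sum is local. Each discarded term contains a factor at most $\Phi(-R)$. The total loss is at most $2^{O(N)}e^{-R^2/2}\le2^{-B-2}$.

The integrand is $2^{O(N)}/h$-Lipschitz. Rounding nodes, quadrature weights and factors to $\mathrm{poly}(B,\log M)$ digits therefore costs at most another $2^{-B-2}$. The nodes are roots of a Legendre polynomial, and all these numbers are computable in time $\mathrm{poly}(M,B)$. ∎

### A.8 PROOFS OF THEOREM 4.4 AND COROLLARY 4.5

**Correctness.** If $U=0$, then $Z\le Z_{\gamma/4}=0$. If step 5 returns $\hat Z$, then $Z\ge U/5-U/20\ge U/10$. Hence $|\hat Z-Z|\le\varepsilon U/10\le\varepsilon Z$. This uses only the properties certified in step 2.

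**Failure probability.** With probability at least $1-\delta$, regularity is certified and the events of Propositions 3.1, 3.2 and 3.5 all occur. Then no search aborts, and $U\le2Z_\gamma\le4Z$. If $U>0$, it follows that $\hat Z\ge U/4-U/20=U/5$.

**Time.** The numbers in a search have length polynomial in $N$, $\log|X|$ and the length of the factors. The total time is therefore
$$\big(\beta^{-1}\varepsilon^{-1/k}\log(2/\varepsilon)\big)^{O(w)}.$$
Both $k\log N$ and $\log(1/\varepsilon)/k$ are at most $\log N+\sqrt{\log N\log(1/\varepsilon)}$. Also $\log\log(2/\varepsilon)=O(\sqrt{\log(1/\varepsilon)})$. This gives the stated bound.

**Sampling.** Suppose $0<U\le4Z$. From the tables of the coarse search, draw a cell and an assignment $s$ with probability proportional to their term in $U$. Draw $\boldsymbol x$ uniformly from the cell. Reject if $\boldsymbol x\notin Q_s(\boldsymbol b,0)$, and otherwise accept with probability $P_s(\boldsymbol x)/\prod_\ell\phi_\ell$. Accepted points have the normalized WMI distribution. The acceptance probability is $Z/U\ge1/4$. ∎

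### A.9 PROOF OF THEOREM 5.1

Bounded treewidth suffices by Theorem 4.4. For the converse we use a theorem of Grohe (2007). If $\mathcal G$ is recursively enumerable and has unbounded treewidth, then binary constraint satisfaction with constraint graph in $\mathcal G$, parameterized by the size of that graph, is W[1]-hard.

Take such an instance, with domain size $d\ge2$. Represent the values of each variable by the $d$ intervals cut out by the atoms $x\le j/d$, for $0<j<d$. Each forbidden pair of values gives a clause. Tautological clauses supply any missing edges of the primal graph.

Choose $\sigma\in[1/(4d),1/(2d)]$. Under every perturbation, all intervals have positive length. So $Z>0$ exactly when the instance is satisfiable. Drawing the noise and running the scheme with $\varepsilon=\delta=1/4$ decides satisfiability in randomized polynomial time. This contradicts the assumption. ∎

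### A.10 PROOF OF THEOREM 5.2

We reduce from the #P-complete problem of counting the subsets of positive integers $e_1,\dots,e_q$ that sum to $T$. Let $\nu\ge q$ be its input length, so that we may assume $T\le\sum_ie_i\le2^\nu$.

**The theory.** Let $D=C_2\nu$ for a large constant $C_2$. Divide a path into *blocks* $0,\dots,q$. A block consists of a first step, then $48$ *segments*, then a last step. A segment consists of $D$ consecutive pairs of steps, and the position in the middle of a pair is a *midpoint*. The path has $L=(q+1)(96D+2)$ steps and carries variables $x_0,\dots,x_L$. Choose $\sigma\in(1/(200L),1/(100L)]$.

The atoms $x_j\le\frac14,\frac12,\frac34$ divide the range of $x_j$ into *lanes* $0,1,2,3$. Let $\pi_j$ be the lane of $x_j$. We impose the following conditions, each of which is a set of clauses.

- We have $\pi_0=\pi_L=0$, and $\lfloor\pi_j/2\rfloor$ changes only at the first or last step of a block. Call such a sequence $\pi$ a *route*.
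- If $\pi_j-\pi_{j-1}=d$, then the atom $x_j-x_{j-1}\le d/4$ is false. Its noise is $\xi_{j,d}$.
- The atom $x_0\le\frac18$ is false. Its noise is $\xi_0$.
- The *final atom* $x_L\le\frac18+r\sigma$ is true, for an integer parameter $r\in[-1,L+3]$. Write its perturbed threshold as $\frac18+t$.
- Each $x_j$ has a leaf neighbor $v_j$. If $\pi_j=l$, then the *leaf atom* $v_j\le(l+1)/8$ is true. Write its perturbed threshold as $\omega_{j,l}$.

The primal graph is a tree. Define
$$\mathrm{cost}(\pi)=\xi_0+\sum_{j=1}^L\xi_{j,\pi_j-\pi_{j-1}}.$$

Fix a route and put $y_j=x_j-(2\pi_j+1)/8$. The constraints become $y_0>\xi_0$, $y_j-y_{j-1}>\xi_{j,\pi_j-\pi_{j-1}}$ and $y_L\le t$. They force $0<y_j\le t\le\frac1{16}$, so each $x_j$ automatically lies in its perturbed lane. This region is a simplex. Therefore
$$Z(t,\boldsymbol\omega)=\sum_\pi\frac{\max(t-\mathrm{cost}(\pi),0)^{L+1}}{(L+1)!}\prod_{j=0}^L\omega_{j,\pi_j}.\tag{8}$$

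Let $\boldsymbol\xi$ be the noise of all atoms other than the final and leaf atoms. The reduction draws $\boldsymbol\xi$ once and keeps it.

**Counting routes.** A *mask* is an array $W\in\{0,1\}^{(L+1)\times4}$. Let $\mathrm{count}_W(t)$ be the number of routes with $\mathrm{cost}(\pi)<t$ and $W_{j,\pi_j}=1$ for all $j$.

**Claim A.1.** *Let $t\in[-\sigma,(L+3)\sigma]$ be random, with conditional density at most $4/\sigma$ given $\boldsymbol\xi$. Let $W$ depend arbitrarily on $\boldsymbol\xi$, $t$ and earlier computations. With the assumed algorithm, $\mathrm{count}_W(t)$ can be computed in time $\mathrm{poly}(L,1/\delta)$, with error probability $O(L^3\delta)$.*

*Proof.* Draw fresh leaf noise and put $\tau=\sigma\delta8^{-L}$. Query the algorithm for $Z(t+i\tau,\boldsymbol\omega+i'\tau W)$ for all $0\le i,i'\le L+1$. In each query, take $r=\lfloor(t+i\tau)/\sigma\rfloor$.

There are at most $4^{L+1}$ routes. So, except with probability $O(\delta)$, no cost lies in $[t,t+(L+1)\tau]$. Take the difference of order $L+1$ in both $i$ and $i'$. By (8), it equals
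$$(L+1)!\,\tau^{2L+2}\,\mathrm{count}_W(t).$$
Answers accurate to $\tau^{2L+2}4^{-L-2}$ thus determine the count. This is polynomially many digits.

It remains to check that the queries are typical. Given $\boldsymbol\xi$, $t$ and $W$, the leaf noise of a query is uniform on a translate of $[0,\sigma]^{4(L+1)}$. It leaves that cube with probability $O(\delta)$. Inside the cube, and for each value of $r$, the joint density of the query's noise is at most four times that of a $\sigma$-perturbation. There are $L+5$ values of $r$, so each query fails with probability $O(L\delta)$. A union bound over the queries finishes the proof. ∎

**Assembling numbers from noise.** Put $\rho=\sigma2^{-\nu}$ and $\eta=\sigma2^{-2\nu-10}$. Let $t_0$ be the cost of the all-zero route, and let $\hat t_0$ be a dyadic approximation within $\eta/2$.

A *detour* at midpoint $j$ visits lane $1$ between two visits to lane $0$, or lane $3$ between two visits to lane $2$. In both cases it changes the cost by the same *gain*,
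$$\xi_{j,1}+\xi_{j+1,-1}-\xi_{j,0}-\xi_{j+1,0}.$$
The gains of different midpoints are independent. Each is distributed as a centered sum of four uniform variables, and so has density at least $1/(4\sigma)$ on $[-\sigma/2,\sigma/2]$.

**Claim A.2.** *Fix a segment. Let $z\in J=[-\sigma/4,\sigma/4]$ have conditional density at most $4/\sigma$ given $\boldsymbol\xi$. In time $\mathrm{poly}(L,1/\delta)$, we can find detours in the segment whose total gain is within $3\eta$ of $z$, except with probability $2^{-\nu-10}+O(L^4\delta)$.*

*Proof.* Existence follows by the covering argument of Lueker (1998). Let $g_1,\dots,g_D$ be the gains in the segment. Define
$$\Omega_0=[-\eta,\eta],\qquad\Omega_i=J\cap\big(\Omega_{i-1}\cup(\Omega_{i-1}+g_i)\big),\qquad f_i=|\Omega_i|/|J|.$$
Every point of $\Omega_D$ is within $\eta$ of a sum of distinct gains.

Condition on $g_1,\dots,g_{i-1}$. Each point of $J\setminus\Omega_{i-1}$ enters $\Omega_i$ with probability at least $f_{i-1}/8$. So the expected increase $f_i-f_{i-1}$ is at least $f_{i-1}(1-f_{i-1})/8$. Since also $f_i\le2f_{i-1}$,
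$$\mathbb E\Big[\frac1{f_{i-1}}-\frac1{f_i}\Big]\ge\frac{\mathbb E[f_i-f_{i-1}]}{2f_{i-1}^2}\ge\frac1{16}\Big(\frac1{f_{i-1}}-1\Big).$$
Iterating gives
$$\mathbb E[1-f_D]\le\mathbb E[1/f_D-1]\le(15/16)^D\sigma/\eta .$$
Hence $\Pr[z\notin\Omega_D]\le2\,\mathbb E[1-f_D]\le2^{-\nu-10}$ when $C_2$ is large.

To find the detours, use the mask that allows lanes $0$ and $1$ at the segment's midpoints and only lane $0$ elsewhere. If $z\in\Omega_D$, then
$$\mathrm{count}_W(\hat t_0+z+2\eta)-\mathrm{count}_W(\hat t_0+z-2\eta)>0.$$
Restrict the mask to a single lane at one midpoint after another, keeping this difference positive. This takes $O(D)$ uses of Claim A.1. The remaining route has total gain within $3\eta$ of $z$. ∎

**Embedding the instance.** Draw $u$ uniformly from $[-\sigma/8,\sigma/8]$, independently of $\boldsymbol\xi$. In block $0$, apply Claim A.2 to one segment, with target $u$.

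For a block $i\ge1$, let $\Delta_i$ be the change in cost from spending its whole interior in lane $2$ instead of lane $0$. Only the first and last steps change, so $|\Delta_i|\le2\sigma$. From $\boldsymbol\xi$, compute a dyadic $z_i$ with
$$|z_i|\le\sigma/8,\qquad|24z_i-(\rho e_i-\Delta_i)|\le\eta.$$
Apply Claim A.2 to $24$ segments of the block with target $u$, and to the other $24$ with target $z_i-u$. Each target satisfies the hypothesis of the claim. Crossing the block in lanes $2$ and $3$ with the chosen detours now changes the cost by $\rho e_i$, up to an error of $145\eta$.

Define a last mask $W$ as follows.

- At block boundaries, allow only lane $0$.
- In block $0$, allow only lane $1$ at chosen midpoints and only lane $0$ elsewhere.
- In the interior of every other block, allow lanes $0$ and $3$ at chosen midpoints, and lanes $0$ and $2$ elsewhere.

The value $\lfloor\pi_j/2\rfloor$ is constant in the interior of a block. So there are exactly two ways through each block $i\ge1$, and the allowed routes correspond to the subsets $A\subseteq\{1,\dots,q\}$. The cost of the route for $A$ differs from $\hat t_0+u+\rho\sum_{i\in A}e_i$ by at most $145(q+1)\eta<\rho/2$. The number of subsets that sum to $T$ is therefore
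$$\mathrm{count}_W\big(\hat t_0+u+\rho(T+\tfrac12)\big)-\mathrm{count}_W\big(\hat t_0+u+\rho(T-\tfrac12)\big).$$
Both arguments satisfy the hypothesis of Claim A.1, because $u$ is uniform given $\boldsymbol\xi$.

We used Claim A.2 at most $48(q+1)$ times. For a suitable $\delta=1/\mathrm{poly}(\nu)$, a union bound puts the total error probability below $1/3$. Every noise value in a query has the form $c\pm\zeta$, where $c$ is a known dyadic rational and $\zeta$ is one of the uniform reals we drew. Its digits can be generated on demand from fair coins. The reduction thus runs in randomized polynomial time. ∎
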